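# Convergence of the stochastic Expectation Maximization algorithm in singular models via a weak logarithmic Sobolev inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the stochastic Expectation Maximization (EM) algorithm, which replaces the E-step by one draw of the latent variables, without any identifiability or curvature assumption on the likelihood. We assume only that the complete data come from a regular analytic curved exponential family. Started in a fixed neighbourhood of a true parameter, the algorithm attains the parametric rate $1/n$ in Kullback–Leibler divergence after $n^\gamma$ iterations, for some $\gamma<1$. To prove this we show that, after a transient, its trajectory is asymptotically indistinguishable from that of a Gibbs sampler for a perturbation of the *squared* likelihood, and that this sampler satisfies a weak log-Sobolev inequality. The same rate holds for data augmentation. For over-fitted Gaussian mixtures, both algorithms need $n^{1/2+o(1)}$ iterations in the worst case.

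## 1 Introduction

### 1.1 The stochastic Expectation Maximization algorithm

Suppose that we observe independent $Y_1,\dots,Y_n$ from a model with discrete or continuous latent variables $x$ and complete-data density
$$p_\theta(x,y)=h(x,y)\exp\{\ell(\theta,T(x,y))\},\qquad \ell(\theta,S):=\langle\phi(\theta),S\rangle-\psi(\theta),$$
where $\theta\in\Theta\subset\mathbb R^d$ and $T$ takes values in $\mathbb R^q$. Let $\theta_\star$ be a parameter that generates the data. We measure the error of an estimate by the divergence between the marginal laws of $y$,
$$K(\theta):=\mathsf{KL}(p_{\theta_\star}\|p_\theta),$$
which is meaningful even when $\theta$ is not identifiable. We write $\Lambda(S):=\max_\theta\ell(\theta,S)$, and $\hat\theta(S)$ for a measurable choice of maximizer.

When the E-step of EM is intractable, it is usually simulated.

**Algorithm 1.** Stochastic EM. Inputs: initial value $\theta_0$, number of draws $N$; set $m=nN$.

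For $k\ge0$:

- Draw $X_{ij}\sim p_{\theta_k}(\cdot\,|Y_i)$ independently for $i\le n$, $j\le N$, and set $S_{k+1}=m^{-1}\sum_{i,j}T(X_{ij},Y_i)$.
- Update the parameter estimate $\theta_{k+1}=\hat\theta(S_{k+1})$.

The case $N=1$ is due to Celeux and Diebolt (1985), and the general case is the Monte Carlo EM algorithm of Wei and Tanner (1990). Throughout, $N$ is fixed and may equal one.

Mixtures, factor models and latent class models with more components than the data require are *singular*: their Fisher information is degenerate. In such models it is not clear that a fixed number of draws can work. When a symmetric two-component mixture is fitted to Gaussian data, the statistical error of the means is of order $n^{-1/4}$. At that distance an EM step has length of order $n^{-3/4}$, whereas the simulation noise is of order $n^{-1/2}$.

We prove that one draw is nevertheless enough, whatever the singularity. There is $\beta>0$ such that, from any initial value in a fixed neighbourhood of $\theta_\star$,
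$$K(\theta_k)=O_P(1/n)\qquad\text{for } n^{\gamma}\le k\le n^{\gamma'},\quad 1-\beta<\gamma<\gamma'<1. \tag{1}$$
This is Theorem 11. Theorem 12 gives the same result for the data augmentation Gibbs sampler.

### 1.2 Relevant literature

Caprio and Johansen (2024) prove exponential convergence of EM under the extended log-Sobolev inequality of Caprio et al. (2025). They leave open the analysis of Monte Carlo versions and of discrete latent variables, and suggest that inequalities with an exponent $\alpha>1$ could describe slower, local regimes. That suggestion is our starting point.

Nielsen (2000) establishes asymptotic normality of stochastic EM when the Fisher information is non-singular. Fort and Moulines (2003) and Delyon et al. (1999) obtain convergence to stationary points by letting the number of draws grow or the step size vanish. For Gibbs samplers, the large-sample theory of Ascolani and Zanella (2024) rests on the Bernstein–von Mises theorem, which fails in singular models. Kamatani (2013) studies the slowdown of data augmentation in a simple mixture.

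For deterministic EM, Balakrishnan et al. (2017) treat regular models. Dwivedi et al. (2020a,b) and Wu and Zhou (2021) treat singular symmetric two-component mixtures, and Zhou et al. (2025) treat gradient EM for separated over-parameterized mixtures. Watanabe (2009) uses resolution of singularities to derive the statistical behaviour of singular likelihoods and posteriors. We borrow that tool, and the associated factorization of the likelihood ratio, to study dynamics. We know of no earlier rate for stochastic EM or data augmentation in general singular models.

### 1.3 An entropic analysis of stochastic EM

Our only assumption concerns the complete data.

**Assumption 1.**

(i) $\Theta$ is compact with $\theta_\star$ in its interior, $\phi$ and $\psi$ are continuous, and no other $\theta\in\Theta$ gives the same *complete-data* law as $\theta_\star$.

(ii) $\phi$ is real-analytic near $\theta_\star$, and $E_{\theta_\star}e^{\lambda_0|T|}<\infty$ for some $\lambda_0>0$.

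(iii) The *complete-data* Fisher information at $\theta_\star$ is non-singular.

This covers Gaussian mixtures, factor analysis, latent class models and discrete Bayesian networks with hidden nodes, at any true parameter with positive probabilities and non-degenerate covariances. Components may coincide and loadings may vanish.

Let $r_\theta(y):=p_\theta(y)/p_{\theta_\star}(y)-1$ and $s(\theta):=\|r_\theta\|$, where the norm is that of $L^2(p_{\theta_\star})$. Near $\theta_\star$, the function $s^2$ is analytic, $s$ is Lipschitz, and $K=s^2/2+O(s^3)$ (Appendix A). We exclude the trivial case in which $s$ vanishes identically there.

**Definition 1 (Contracting field).** A contracting field with rational exponent $\beta\in(0,1)$ is a smooth vector field $v$, defined near $\theta_\star$ on $\{s>0\}$, such that
$$|v|\le Cs^\beta,\qquad|\operatorname{div}v|\le C,\qquad\|\partial_vr_\theta+r_\theta\|=o(s)\quad\text{as }\theta\to\theta_\star.$$

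The flow of such a field moves the density almost straight towards the truth. It moves the parameter slowly, and it compresses volume at a bounded rate.

**Theorem 1.** *Under Assumption 1, a contracting field exists.*

The proof is in Appendix A. We fix such a field and set $\alpha:=2-\beta\in(1,2)$.

Treating Algorithm 1 as a noisy descent method gives only an error of about $n^{-1/\alpha}$. To go further, we follow the *law* of the iterates. For a Gibbs sampler this law has a decreasing free energy, its relative entropy to the target. Caprio and Johansen bound the decrease of EM's free energy by comparison with a gradient step. We compare instead with a step along $v$, and the bound on $\operatorname{div}v$ controls the loss of entropy.

Stochastic EM is not a Gibbs sampler, and in general it is not reversible. However, once $K\ll n^{-1/2}$, it can be coupled with one for $n^{\gamma'}$ iterations, for any $\gamma'<1$. The inequality $\alpha<2$ is used twice: the descent argument reaches this regime, and the entropy argument finishes before the coupling expires.

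## 2 Finite-sample analysis of stochastic EM and related algorithms

### 2.1 Stochastic EM as a noisy descent

Without changing the algorithm, we normalize so that $\theta_\star=0$, $\phi(0)=0$, $\psi(0)=0$ and $E_0T=0$. Then $\psi=\log E_0e^{\langle\phi,T\rangle}$ is positive away from $0$ and has a positive definite Hessian at $0$.

The function $\Lambda$ is convex, Lipschitz and non-negative. For $S$ near $0$, $\ell(\cdot,S)$ is strongly concave near $0$. By compactness and the implicit function theorem, $\hat\theta$ and $\Lambda$ are analytic near $0$, with $\nabla\Lambda=\phi\circ\hat\theta$ and
$$\ell(\theta,S)\le\Lambda(S)-c|\theta-\hat\theta(S)|^2\qquad\forall\theta\in\Theta. \tag{2}$$

Let $\mu^0$ be the law, given the data, of the statistic simulated at $\theta=0$. Define
$$A(\lambda):=\frac1n\sum_{i=1}^n\log E_0[e^{\langle\lambda,T\rangle}|Y=Y_i],\qquad\mu^\lambda(dS):=e^{m\{\langle\lambda,S\rangle-A(\lambda)\}}\mu^0(dS).$$
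Under $\mu^\lambda$, $S$ is an average of $m$ independent vectors and has mean $\nabla A(\lambda)$. The simulation step at $\theta$ draws from $\mu_\theta:=\mu^{\phi(\theta)}$, whose mean we denote by $\bar S(\theta)$. The empirical counterpart of $K$ and its gradient are
$$K_n:=-\frac1n\sum_{i}\log\{1+r_\theta(Y_i)\}=\psi-A\circ\phi,\qquad g:=\nabla K_n=-\nabla_\theta\ell(\theta,\bar S(\theta)).$$

We fix small radii $\rho\gg\rho_1\gg\rho_0$, in this order. The radii and the constants $c,C$ do not depend on $n$, $k$, $\theta_0$, the data, or the tolerance $\eta$ below. All inequalities are asserted for $n$ large enough, depending on $\eta$.

**Lemma 2.** *For every $\eta>0$ there is $D\ge1$ such that, with $\xi:=Dn^{-1/2}$, the following hold with probability at least $1-\eta$.*

*(i) $|\nabla A(0)|\le\xi$. For $\lambda$ in a fixed neighbourhood of $0$, the first three derivatives of $A$ are bounded by $C$, as is the average fourth moment of the summands of $S$ under $\mu^\lambda$, and*
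$$\mu^\lambda(|S-\nabla A(\lambda)|>t)\le Ce^{-cm\min(t,t^2)}. \tag{3}$$

*(ii) For $|\theta|\le\rho$,*
$$cs^2-C\xi^2\le K_n\le C(s^2+\xi^2),\qquad|g|\le C(s+\xi), \tag{4}$$
*and, where $s>0$,*
$$\langle v,g\rangle\le-s^2/2+C\xi^2,\qquad|(\nabla^2K_n)v+g|\le o_\rho(1)\,s+C\xi. \tag{5}$$

Here $o_\rho(1)\to0$ as $\rho\to0$. The proof is in Appendix A. From now on we condition on data satisfying the lemma. Set
$$\omega:=\frac{\log n}{\sqrt n},\qquad e(\theta):=K_n(\theta)+\omega^2,\qquad\delta(S):=|\bar S(\hat\theta(S))-S|.$$
By (4), $e\asymp s^2+\omega^2$. When $s\ge C\xi$, (5) gives $|g|\ge|\langle v,g\rangle|/|v|\ge cs^\alpha$. Therefore
$$ce^\alpha-C\omega^2\le|g|^2\le Ce. \tag{6}$$

**Lemma 3.** *Let $|\theta|\le3\rho_1$, $S'=\bar S(\theta)+V$ with $|V|\le\omega$, and $\theta'=\hat\theta(S')$. Then*
$$|\theta'-\theta|+\delta(S')\le C(|g(\theta)|+\omega),\qquad e(\theta')\le e(\theta)-c|g(\theta)|^2+C\omega^2.$$

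*Proof.* The exact EM update $\theta^+=\hat\theta(\bar S(\theta))$ satisfies $|\theta^+-\theta|\le C|g|$ by strong concavity. By convexity of $A$,
$$K_n(\theta)-K_n(\theta^+)\ge\Lambda(\bar S(\theta))-\ell(\theta,\bar S(\theta))\ge c|g|^2.$$
Since $|\theta'-\theta^+|\le C\omega$ and $\nabla^2K_n$ is bounded, $K_n(\theta')\le K_n(\theta^+)+C|g|\omega+C\omega^2$. Young's inequality gives the second claim. Finally, $\delta(S')\le|\bar S(\theta')-\bar S(\theta)|+\omega$, and $\bar S$ is Lipschitz. ∎

Write $V_{k+1}:=S_{k+1}-\bar S(\theta_k)$ and $g_k:=g(\theta_k)$. Let $e_k:=e(\theta_k)$ if $|\theta_k|\le\rho$, and $e_k:=0$ otherwise. Set
$$\varepsilon_k:=k^{-1/(\alpha-1)}+\omega^2,\qquad k_1:=\lceil\omega^{-2(\alpha-1)/\alpha}\rceil,$$
so that $\varepsilon_{k_1}\asymp\omega^{2/\alpha}$.

**Proposition 4.** *If $|\theta_0|\le\rho_0$, then with probability at least $1-1/n$ we have $|V_k|\le\omega$, $|\theta_k|\le\rho_1$ and $e_k\le C\varepsilon_k$ for all $1\le k\le k_1$.*

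*Proof.* We argue up to the first exit from the ball of radius $\rho_1$. By (3), all the $|V_k|$ are at most $\omega$ with the stated probability. Lemma 3 and (6) then give $e_{k+1}\le e_k-ce_k^\alpha+C\omega^2$.

While $e_k\ge C\omega^{2/\alpha}$, convexity shows that $e_k^{1-\alpha}$ increases by at least $c$ at each step. Once $e_k$ is below that level, it stays below twice that level. Hence
$$e_k\le C\min\{e_0,k^{-1/(\alpha-1)}\}+C\omega^{2/\alpha}.$$
By Lemma 3 and Cauchy–Schwarz, the path between times $t$ and $2t$ has length at most $C\{t(e_t+t\omega^2)\}^{1/2}$. Summing over dyadic $t\le k_1$, the total length is at most
$$C\sum_{t=1,2,4,\dots}\big[t\min\{e_0,t^{-1/(\alpha-1)}\}\big]^{1/2}+C\omega^{(2-\alpha)/\alpha}.$$
As $\alpha<2$, the sum tends to zero with $e_0$. For small $\rho_0$ there is therefore no exit. ∎

### 2.2 A Gibbs sampler and its free energy

To improve on Proposition 4, we introduce the sampler that stochastic EM will be shown to follow. Near $0$ we have $-2s\le\partial_vs\le-s/2$. Hence, for $C_1$ large, $|\theta|+C_1s^\beta$ decreases along $v$, and
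$$\Omega:=\{\theta:|\theta|+C_1s(\theta)^\beta<\rho\}$$
is invariant under the forward flow of $v$. We take $\rho_1$ so small that $\Omega$ contains the ball of radius $5\rho_1$. For $|\vartheta|\le\rho$, define
$$a(\vartheta,S):=e^{m\{2\ell(\vartheta,S)-\Lambda(S)\}},\qquad Z(\vartheta):=\int a(\vartheta,S)\mu^0(dS),\qquad U:=-\frac2m\log Z,$$
$$\kappa_\vartheta(dS):=\frac{a(\vartheta,S)}{Z(\vartheta)}\mu^0(dS),\qquad\Pi(d\vartheta,dS)\propto1_\Omega(\vartheta)e^{-mU(\vartheta)}d\vartheta\,\kappa_\vartheta(dS). \tag{7}$$
The Gibbs sampler for $\Pi$ draws $\vartheta_k\sim\Pi(\cdot\,|S_k)$ and then $S_{k+1}\sim\kappa_{\vartheta_k}$. We keep the notation $\theta_k=\hat\theta(S_k)$, $V_k$, $g_k$ and $e_k$ for this chain.

**Lemma 5.** *For $|\vartheta|,|\vartheta'|\le\rho$:*

*(a) $2K_n\le U\le2K_n+C(|g|^2+1/n)$ and $|\nabla U|\le C$;*

*(b) $\langle v,\nabla U\rangle\le-cs^2+C\xi^2$ where $s>0$;*

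*(c) $\mathsf{KL}(\kappa_\vartheta\|\kappa_{\vartheta'})\le Cn|\vartheta-\vartheta'|^2$;*

*(d) $\int|S-\bar S(\vartheta)|^4\kappa_\vartheta(dS)\le C(|g|^2+1/n)^2$.*

The proof is in Appendix B. By (a), wherever $|g|=O(n^{-1/2})$, the density $e^{-mU}$ is within constant factors of the likelihood ratio raised to the power $2N$. Since $\Theta$ is bounded, $|\hat\theta(S)-\hat\theta(\bar S(\vartheta))|\le C|S-\bar S(\vartheta)|$ for all $S$. Thus (d) gives
$$E\big[|\theta_{k+1}-\vartheta_k|^2\,\big|\,\vartheta_k\big]\le C\{s(\vartheta_k)^2+\xi^2\}. \tag{8}$$

Let $\mathcal G:=\{S:|\hat\theta(S)|\le3\rho_1,\ \delta(S)\le n^{-1/4}\}$. We start the sampler at time $k_1$ from a fixed point $S_{k_1}\in\mathcal G$, and define its free energy by
$$F_k:=\mathsf{KL}(\mathrm{Law}(\vartheta_k)\|\Pi_\vartheta),$$
where $\Pi_\vartheta$ and $\Pi_S$ denote the marginals of $\Pi$.

**Proposition 6 (Weak log-Sobolev inequality).** *The sequence $F_k$ is non-increasing, $F_{k_1}\le Cne_{k_1}$, and*
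$$F_k-F_{k+1}\ge cn\,Es(\vartheta_k)^{2\alpha}-Cn\xi^{2\alpha}, \tag{9}$$
$$cn\,Es(\vartheta_k)^2-C\log n\le F_k\le Cn\,Es(\vartheta_k)^2+C\log n. \tag{10}$$
*Consequently,*
$$c\,(F_k/n)^\alpha\le(F_k-F_{k+1})/n\qquad\text{whenever }F_k/n\ge\omega^2. \tag{11}$$

*Proof.* Let $\Phi:\Omega\to\Omega$ be injective. The pair $(\Phi(\vartheta_k),S_{k+1})$ has the same second marginal as $(\vartheta_k,S_{k+1})$. Data processing and the chain rule give
$$F_{k+1}\le\mathsf{KL}(\mathrm{Law}(S_{k+1})\|\Pi_S)\le\mathsf{KL}(\mathrm{Law}(\Phi(\vartheta_k))\|\Pi_\vartheta)+E\,\mathsf{KL}(\kappa_{\vartheta_k}\|\kappa_{\Phi(\vartheta_k)}). \tag{12}$$
Ascolani et al. (2024) similarly compare Gibbs updates with transport maps, for log-concave targets. Taking $\Phi$ to be the identity proves monotonicity.

Now let $\Phi$ be the time-one flow of $hs^{2\alpha-2}v$, for a small constant $h$. It is defined outside the null set $\{s=0\}$, and $s$ changes by a bounded factor along it. Definition 1, Liouville's formula and Lemma 5(b) give
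$$|\Phi(\vartheta)-\vartheta|\le Chs^\alpha,\qquad|\log\det D\Phi|\le Chs^{2\alpha-2},\qquad U\circ\Phi-U\le hs^{2\alpha-2}(-cs^2+C\xi^2).$$
The first term on the right of (12) equals $F_k+E[m(U\circ\Phi-U)-\log\det D\Phi]$. Using Lemma 5(c) and $n\xi^2\ge1$,
$$F_k-F_{k+1}\ge nE\big[(ch-Ch^2)s^{2\alpha}-Ch\xi^2s^{2\alpha-2}\big].$$
Choosing $h$ small and applying Young's inequality proves (9).

For (10), let $\nu$ be the density of $\vartheta_k$, so that
$$F_k=\int\nu\log\nu+mEU(\vartheta_k)+\log\int_\Omega e^{-mU}.$$
By Lemma 5(a) and (4), $cs^2-C\xi^2\le U\le C(s^2+\xi^2)$. Since $s\le C|\vartheta|$, the last term is $O(\log n)$. The first term is at least $-\log|\Omega|$.

To bound the first term from above, note that $\Omega$ is a bounded open subanalytic set. By Pawłucki and Pleśniak (1986, Theorem 6.4), such a set has at worst polynomial cusps. In particular, $|\Omega\cap B(\vartheta,t)|\ge ct^C$ for all $\vartheta\in\Omega$ and $t\le1$. Up to a constant, $\Pi(\cdot\,|S)$ has log-density
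$$-mU(\vartheta)/2+2m\{\ell(\vartheta,S)-\Lambda(S)\}, \tag{13}$$
which is $Cn(1+|S|)$-Lipschitz. Its density is therefore at most $C\{n(1+|S|)\}^C$. Convexity of the entropy and Lemma 5(d) give $\int\nu\log\nu\le C\log n$, which proves (10). Inequality (11) follows from (9), (10) and Jensen's inequality, because $\xi=o(\omega)$.

Finally, take $S=S_{k_1}$. By (2), the function (13) is at most $Cn\xi^2-cn|\vartheta-\theta_{k_1}|^2$. It is at least $-Cne_{k_1}$ within distance $1/n$ of $\theta_{k_1}$. So the density of $\vartheta_{k_1}$ is at most $\exp\{Cne_{k_1}-cn|\vartheta-\theta_{k_1}|^2\}$. Hence $E|\vartheta_{k_1}-\theta_{k_1}|^2\le Ce_{k_1}$, and (10) bounds $F_{k_1}$. ∎

If $e_{k_1}\le C\varepsilon_{k_1}$, we can iterate (11) as in Proposition 4 and then use (10) and (8). This gives
$$F_k\le Cn\varepsilon_k,\qquad Ee_k\le C\varepsilon_k\qquad\forall k\ge k_1. \tag{14}$$

### 2.3 Stochastic EM as a Gibbs sampler

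Let $P$ and $\tilde P$ be the transition kernels of $(S_k)$ under Algorithm 1 and under the Gibbs sampler, respectively.

**Lemma 7.** *For $S\in\mathcal G$, $\ \chi^2(\tilde P(S,\cdot)\|P(S,\cdot))\le C\{n\delta(S)^4+1/n\}$.*

The proof is in Appendix C. When $\Lambda$ is quadratic, $P$ is exactly reversible, for the same reason as parallel Glauber dynamics (Peretto, 1984). Definition (7) is chosen so that, in general, only third-order terms remain.

Because $\{s=0\}$ may reach the boundary of $\Omega$, a small error does not by itself keep the chain in $\mathcal G$. We therefore also need a bound on displacement, which we prove in Appendix D.

**Lemma 8.** *Let $(S_j)$ be a Markov chain on $\mathbb R^q$, reversible for a law $\pi$ with finite second moments, with $\mathsf{KL}(\mathrm{Law}(S_0)\|\pi)\le F$. Set*
$$\sigma^2(S):=E[|S_1-S_0|^2\,|\,S_0=S],\qquad Q_j:=\sum_{i\le j}\sigma^2(S_i)+\sum_{i<j}|S_{i+1}-S_i|^2.$$
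*Then, with $C$ depending only on $q$,*
$$\Pr(\exists j\le t:\ |S_j-S_0|\ge x,\ Q_j\le y)\le C\{F+\log(2t)\}\,y/x^2.$$

**Theorem 9.** *Let $\gamma'<1$ and $k_2:=\lfloor n^{\gamma'}\rfloor$. Consider the process that follows Algorithm 1 until time $k_1$ and the Gibbs sampler for (7) afterwards. There is $\zeta>0$ such that, for all $|\theta_0|\le\rho_0$, the laws of $(S_k)_{k\le k_2}$ under this process and under Algorithm 1 differ by at most $Cn^{-\zeta/2}$ in total variation.*

*Proof.* We may assume that $k_2>k_1$, and we condition on a path up to time $k_1$ that satisfies Proposition 4. Since $\alpha<2$ and $\gamma'<1$, there is $\zeta>0$ such that
$$n\varepsilon_{k_1}^2+\sum_{k=k_1}^{k_2}\varepsilon_k+\max_{k_1\le k\le k_2}k\varepsilon_k\le n^{-4\zeta}. \tag{15}$$
Let $\tau$ be the first $k>k_1$ at which one of the following occurs:
$$\text{(A) } |V_k|>\omega,\qquad\text{(B) } \sum_{j=k_1}^ke_j>n^{-2\zeta},\qquad\text{(C) } |\theta_k|>2\rho_1.$$
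Call $k$ *clean* if $k_1\le k\le\min(\tau,k_2)$ and $|V_k|\le\omega$.

*The stopped chains are close.* Squaring the inequality of Lemma 3 and using $|g_j|^2+\omega^2\le Ce_j$ gives
$$e_{j+1}^2\le e_j^2-c|g_j|^4+C\omega^2e_j$$
whenever $j+1$ is clean. We sum this and use $\delta(S_k)\le C(|g_{k-1}|+\omega)$, obtaining
$$\sum_{k\text{ clean}}\{\delta(S_k)^4+|g_{k-1}|^4\}\le C(\varepsilon_{k_1}^2+\omega^2n^{-2\zeta}+k_2\omega^4)\le n^{-1-\zeta}.$$
In particular, for clean $k$ we have $|\theta_k-\theta_{k-1}|=o(1)$ and $S_k\in\mathcal G$. By Lemma 7 and the chain rule, the two chains stopped at $\min(\tau,k_2)$ have relative entropy at most $Cn^{-\zeta}$. By Pinsker's inequality, it remains to bound $\Pr(\tau\le k_2)$ under the Gibbs sampler.

*Stopping by (A) or (B).* For $S\in\mathcal G$, Lemma 7, (3) and Cauchy–Schwarz show that the next noise term exceeds $\omega$ with probability at most $n^{-4}$. So stopping by (A) has probability at most $n^{-3}$. Together with Lemma 5(d), this also gives
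$$\sigma^2(S)\le2\delta(S)^2+3\omega^2\qquad\forall S\in\mathcal G. \tag{16}$$
By (14), (15) and Markov's inequality, stopping by (B) has probability at most $Cn^{-2\zeta}$.

*Stopping by (C) without (A).* In this case $|S_\tau-S_{k_1+1}|\ge c$. Hence, for one of the $O(\log n)$ times $t=2^i(k_1+1)\le k_2$, there is a clean $k\in(t,2t]$ with $|S_k-S_t|\ge c/\log n$. By (16) and Lemma 3, the quantity $Q$ of Lemma 8 for the path from $t$ to $k$ satisfies
$$Q\le C\{e_{t-1}+(k-t+1)\omega^2\}. \tag{17}$$
By (14), $e_{t-1}\le n^\zeta\varepsilon_t$ outside an event of probability $Cn^{-\zeta}$. By (12) and (14), the law of $S_t$ has relative entropy at most $Cn\varepsilon_t$. Lemma 8 and (15) bound the remaining probability by
$$Cn\varepsilon_t\cdot n^\zeta(\varepsilon_t+t\omega^2)\log^2n\le n^{-2\zeta}.$$
Summing over $t$ gives $\Pr(\tau\le k_2)\le Cn^{-\zeta}\log n$. ∎

Inequality (9) controls averages over time. To pass to a given iteration we use one more lemma, also proved in Appendix D.

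**Lemma 10.** *Let $R$ be a Markov kernel that is reversible and positive semi-definite for $\pi$, and let $\mathsf{KL}(\nu\|\pi)\le C\log^2n$. If $t\ge\log^7n$ and $0\le j\le t/2$, then*
$$\|\nu R^{t+j}-\nu R^t\|_{TV}\le C/\log n+Cj(\log n)^6/t.$$

**Theorem 11.** *Let Assumption 1 hold, and let $\beta$ be the exponent of any contracting field. There is $\rho_0>0$ with the following property. For all $1-\beta<\gamma<\gamma'<1$ and $\eta>0$, there are $C_\eta$ and $n_0$ such that for $n\ge n_0$, with probability at least $1-\eta$ over the data, Algorithm 1 satisfies*
$$\Pr\{K(\theta_k)>C_\eta/n\mid Y_1,\dots,Y_n\}\le\eta$$
*for all $|\theta_0-\theta_\star|\le\rho_0$ and all $n^\gamma\le k\le n^{\gamma'}$.*

*Proof.* By Proposition 4 and Theorem 9, we may work with the Gibbs sampler and assume (14). Since $\gamma>\alpha-1$, we have $k_1=o(k)$ and $F_{\lfloor k/2\rfloor}\le C\log^2n$.

Sum (9) over the $w:=\lceil n^{\alpha-1}\log^2n\rceil$ iterations starting at $k-1$. Some $j$ among them satisfies $Es(\vartheta_j)^{2\alpha}\le C\xi^{2\alpha}$.

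The marginal chain of a two-block Gibbs sampler is reversible and positive semi-definite (Liu et al., 1994). As $w\log^6n=o(k)$, Lemma 10 applied from time $\lfloor k/2\rfloor$ shows that the laws of $\vartheta_j$ and $\vartheta_{k-1}$ differ by $o(1)$. Hence, for fixed $u>0$,
$$\Pr\{s(\vartheta_{k-1})^2>u\xi^2\}\le Cu^{-\alpha}+o(1).$$
The proof of Theorem 9 shows that $|\theta_k|\le2\rho_1$ with probability $1-o(1)$. On that event,
$$K(\theta_k)\le C\{s(\vartheta_{k-1})^2+|\theta_k-\vartheta_{k-1}|^2\}.$$
We conclude by (8) and Markov's inequality. ∎

The statement is uniform in $\theta_0$, which may therefore depend on the data.

### 2.4 Data augmentation

The Bayesian counterpart of Algorithm 1 draws the parameter instead of maximizing over it. Let $\varpi$ be a bounded prior density on $\Theta$ that is positive and continuously differentiable near $\theta_\star$.

**Algorithm 2.** Data augmentation. Inputs: initial value $\theta_0$, number of draws $N$.

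For $k\ge0$:

- Draw $S_{k+1}$ as in Algorithm 1.
- Draw $\theta_{k+1}$ from the density proportional to $\varpi(\theta)e^{m\ell(\theta,S_{k+1})}$.

For $N=1$ this is the sampler of Tanner and Wong (1987).

**Theorem 12.** *Theorem 11 also holds for Algorithm 2.*

*Proof.* We repeat the argument with $\hat\theta(S_k)$ in the role of $\theta_k$, for $k\ge1$. By (2), when $S_k$ is near $0$,
$$\Pr\{|\theta_k-\hat\theta(S_k)|>t\mid S_k\}\le Ce^{-cnt^2}. \tag{18}$$
With (3), this shows that the noise exceeds $\omega$ with probability at most $Ce^{-c\log^2n}$. So Proposition 4 holds.

In (7), take $U=K_n-m^{-1}\log\varpi$ and $\kappa_\vartheta=\mu_\vartheta$. Lemma 2 gives Lemma 5(b)–(d), and $cs^2-C\xi^2\le U\le C(s^2+\xi^2)$. Proposition 6 follows, with $\log\varpi+m(\ell-\Lambda)$ in place of (13).

The kernel $\tilde P$ is now that of Algorithm 2 with the prior restricted to $\Omega$. By (18), $\tilde P(S,\cdot)\le(1+Ce^{-cn})P(S,\cdot)$ on $\mathcal G$, which implies Lemma 7. The proofs of Theorems 9 and 11 are unchanged. Finally, (18) transfers the bound from $\hat\theta(S_k)$ to $\theta_k$. ∎

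### 2.5 Over-fitted mixtures

Consider $p_\theta=\sum_jw_j\mathcal N(a_j,I)$, with unknown weights and means. Suppose that at $\theta_\star$ all weights are positive and at least two means coincide. We impose no separation condition on the distinct means.

**Corollary 13.** *For this model, Theorems 11 and 12 hold for all $1/2<\gamma<\gamma'<1$. Conversely, for every $\gamma<1/2$ there are initial values tending to $\theta_\star$ from which, for both algorithms, $nK(\theta_k)\to\infty$ in probability whenever $k\le n^\gamma$.*

*Proof.* Group the components according to their true mean $a_i^\star$. For group $i$, let $W_i$ be the total weight and $\bar a_i$ the weighted mean. Let $u_j=w_j/W_i$ be the relative weights and $b_j=a_j-\bar a_i$ the offsets. Define $v$ by
$$\dot W_i=-(W_i-W_i^\star),\qquad\dot{\bar a}_i=-(\bar a_i-a_i^\star),\qquad\dot b_j=-b_j/2,\qquad\dot u_j=0.$$
This field is analytic, so its divergence is bounded.

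Put $\Delta:=\sum_i(|W_i-W_i^\star|+|\bar a_i-a_i^\star|)+\sum_j|b_j|^2$, and let $f_i$ be the density of $\mathcal N(a_i^\star,I)$. Differentiating with respect to the mean, the leading part of $p_\theta-p_{\theta_\star}$ is
$$\sum_i\Big[(W_i-W_i^\star)f_i+W_i^\star\langle\nabla f_i,\bar a_i-a_i^\star\rangle+\tfrac12W_i^\star\sum_{j\text{ in group }i}u_j\langle b_j,\nabla^2f_i\,b_j\rangle\Big].$$
Its derivative along $v$ is exactly its negative. The remainder and its derivative along $v$ contribute $O(\Delta^{3/2})$ to $r_\theta$ and $\partial_vr_\theta$ in $L^2$. Gaussians with distinct means and their derivatives are linearly independent, so $s\asymp\Delta$. Since $|v|\le C\Delta^{1/2}$, the field is contracting with $\beta=1/2$.

For the converse, start with the true $W_i$, $\bar a_i$ and $u_j$, and with offsets of size $b=n^{-1/4+\iota}$, where $0<\iota<\min\{1/12,(1-2\gamma)/4\}$. With high probability $|V_1|\le\omega$, so that $e_0,e_1\le Cb^4\le C\varepsilon_{k_1}$. The proof of Theorem 9 therefore applies with step $1$ relabelled as step $k_1$, and the initial free energy is at most $Cnb^4$.

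The first two steps have length $o(b)$. By Lemma 8 and (17), the probability of moving a further distance $cb$ within $n^\gamma$ steps is at most
$$o(1)+Cnb^4(b^4+n^\gamma\omega^2)/b^2=o(1).$$
Otherwise the offsets remain of order $b$, and $nK(\theta_k)\ge cn^{4\iota}$. ∎

In particular, the means are estimated at the rate $n^{-1/4}$ of Chen (1995). The exponent $1/2$ is the one found for exact EM in the symmetric two-component model by Dwivedi et al. (2020a).

## 3 Discussion

We have shown that one draw per observation suffices for stochastic EM to reach the parametric rate in a sublinear number of iterations. The only regularity required is that of the complete-data model. Theorem 9 also describes the algorithm itself: it follows a reversible sampler whose target, where the gradient is small, is comparable to the likelihood raised to the power $2N$.

The results are local and assume a well-specified model. Some condition on the initial value is to be expected, since mixture likelihoods can have spurious local maxima (Jin et al., 2016). The constants depend on $\theta_\star$, and we do not claim that the exponent supplied by Theorem 1 is optimal.

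Our horizon stops short of $n$ iterations. On that time scale the chain may diffuse along $\{s=0\}$ to points, such as empty mixture components, where Assumption 1 fails. Theorem 12 is likewise a bound on burn-in, and does not assert that the sampler has explored the whole posterior. Both questions require an understanding of the motion along $\{s=0\}$.

## Appendices

## A Analytic structure of the model

In this appendix, $E$ denotes expectation under $p_0$ and $E_n$ the sample average. Let $M(y):=E[e^{\lambda_0|T|/8}|Y=y]$, so that $EM^8<\infty$. Since $1+r_\theta(y)=E[e^{\ell(\theta,T)}|Y=y]$, the map $\theta\mapsto r_\theta(y)$ is holomorphic on a fixed complex neighbourhood of $0$, where it is bounded by $CM(y)$. For real $\theta$, Jensen's inequality gives $(1+r_\theta)^{-1}\le CM$. The function $r_\theta$ and its derivatives have mean zero.

We use Hironaka's (1964) theorem in the form of Watanabe (2009, Theorem 2.3). Let $f\ge0$ be analytic near a zero $z_0$, and not identically zero. Then there is a proper analytic map $\Gamma$ from a manifold onto a neighbourhood of $z_0$, which is an analytic isomorphism over $\{f>0\}$. Every point over $\{f=0\}$ is the origin of coordinates $u$ in which
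$$f\circ\Gamma=u^{2b},\qquad\det D\Gamma=u^{b'}J(u),$$
where $b,b'$ are multi-indices and $J$ is analytic and non-vanishing.

The next lemma is a version of Watanabe's factorization.

**Lemma 14.** *Let $z\mapsto f_z(y)$ be holomorphic on a complex neighbourhood of a compact real set, real for real $z$, and bounded by $M_1(y)$, with $EM_1^2<\infty$. Then, outside a single null set, $|f_z|\le C\|f_z\|M_1$ for all $z$ in the compact set. Moreover, with $0/0=0$,*
$$E\sup_z|(E_n-E)f_z|/\|f_z\|\le Cn^{-1/2}.$$

*Proof.* It suffices to work near one point $z_0$. If $\|f_z\|$ vanishes identically there, all Taylor coefficients vanish almost everywhere and the claim is trivial. If $\|f_{z_0}\|>0$, we use the identity chart with $b=0$. Otherwise we resolve $\|f_z\|^2$. By properness, finitely many small charts cover a neighbourhood of $z_0$, and in each of them $\|f_{\Gamma(u)}\|\asymp|u^b|$.

On a polydisc of radius $R$, write $f_{\Gamma(u)}=\sum_\iota f_\iota u^\iota$, with $|f_\iota|\le M_1R^{-|\iota|}$. The norm is $O(|u_i|^{b_i})$ for each $i$, so $f_\iota=0$ almost everywhere unless $\iota\ge b$. Hence
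$$f_{\Gamma(u)}=u^b\sum_{\iota\ge b}f_\iota u^{\iota-b}. \tag{19}$$
Both claims follow by summing over $\iota$ on $\{\max_i|u_i|\le R/2\}$, since $E|(E_n-E)f_\iota|\le n^{-1/2}\|f_\iota\|$. ∎

**Proof of Theorem 1.** Resolve $s^2$ at $0$, and cover $\Gamma^{-1}(0)$ by finitely many charts. In each chart $s=|u^b|$, and we set
$$\tilde v:=-\sum_{i:b_i>0}\chi_i\frac{u_i}{b_i}\partial_i,\qquad\chi_i:=\frac{u_i^{-2}}{\sum_{j:b_j>0}u_j^{-2}}.$$
Then $\partial_{\tilde v}u^b=-u^b$. Also
$$\chi_i|u_i|\le\min_{j:b_j>0}|u_j|\le s^{1/|b|},$$
so $|\tilde v|\le Cs^{1/|b|}$. By (19), $\|\partial_{\tilde v}r+r\|\le Cs^{1+1/|b|}$.

The divergence of $\tilde v$ with respect to $|\det D\Gamma|\,du$ is bounded, because
$$u_i\partial_i\chi_i=-2\chi_i(1-\chi_i),\qquad u_i\partial_i\log|\det D\Gamma|=b_i'+O(|u_i|).$$
All three estimates survive gluing by a smooth partition of unity. By properness, the glued field is defined over a neighbourhood of $0$, away from $\{s=0\}$. Its image under $\Gamma$ is a contracting field, with $\beta$ the minimum of $1/2$ and the numbers $1/|b|$. ∎

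**Proof of Lemma 2.** By the law of large numbers we may assume that $E_nM^8\le2EM^8$. For $|\lambda|\le\lambda_0/16$, the tilted conditional law of $T$ given $Y=y$ has fourth moment at most $CM(y)^2$. This bounds the derivatives of $A$, and Chernoff's bound gives (3). Chebyshev's inequality bounds $\nabla A(0)$.

For (ii), apply Lemma 14 to $r_\theta$, to $\partial_wr_\theta$ with $|w|=1$, to their pairwise products, and to the second derivatives of $r_\theta$. By Markov's inequality, for $D$ large all the suprema are at most $\xi$ with the required probability.

Now expand $\log(1+r)$ to second order and $(1+r)^{-1}$ to first order. We bound the remainders using $|r|\le CsM$, $|\partial_wr|\le C\|\partial_wr\|M$ and $(1+r)^{-1}\le CM$. For all vectors $w,w'$, this gives
$$K_n=s^2/2+O(s\xi+s^3),$$
$$\langle w,g\rangle=E[r\,\partial_wr]+O\{\|\partial_wr\|(\xi+s^2)\},$$
$$\langle w,(\nabla^2K_n)w'\rangle=E[\partial_wr\,\partial_{w'}r]+O\{|w||w'|(s+\xi)\}.$$
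The same expansion gives $K=s^2/2+O(s^3)$. The first two lines imply (4). Taking $w=v$ in the second line gives the first part of (5). Taking $w'=v$ in the third line and adding the second gives the other part. ∎

## B Proof of Lemma 5

Fix $\vartheta$, and write $\phi=\phi(\vartheta)$ and $\bar S=\bar S(\vartheta)$. We have
$$Z=e^{-mK_n}E_{\mu_\vartheta}e^{-m\{\Lambda(S)-\ell(\vartheta,S)\}}.$$
The term in braces is non-negative, and its mean is at most $C(|g|^2+1/n)$. Jensen's inequality gives the bounds on $U$ in (a).

*Domination by a product measure.* Consider the equation
$$\lambda+\nabla\Lambda(\nabla A(\lambda))=2\phi. \tag{20}$$
At $\lambda=\phi$ the residual is $\phi(\hat\theta(\bar S))-\phi=O(|g|)$. The Jacobian $I+\nabla^2\Lambda\,\nabla^2A$ is bounded and Lipschitz. Its determinant is at least one, because both Hessians are positive semi-definite. For small $\rho$, the inverse function theorem therefore gives a solution $\lambda=\phi+O(|g|)$.

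Put $S_\lambda:=\nabla A(\lambda)$. By (20),
$$\kappa_\vartheta\propto e^{-mB}\mu^\lambda,\qquad B(S):=\Lambda(S)-\Lambda(S_\lambda)-\langle\nabla\Lambda(S_\lambda),S-S_\lambda\rangle.$$
Since $\Lambda$ is convex, Lipschitz and smooth near $0$, we have $0\le B\le C|S-S_\lambda|^2$ everywhere. Jensen's inequality gives $E_{\mu^\lambda}e^{-mB}\ge c$, and so
$$\kappa_\vartheta\le C\mu^\lambda.$$
With (3), this proves (d), and shows that the covariance of $S$ under $\kappa_\vartheta$ is $O(1/n)$.

It follows that $\nabla\log Z=2mE_{\kappa_\vartheta}\nabla_\theta\ell$ and $\nabla^2\log Z$ are $O(n)$, which completes (a). The function
$$\vartheta'\mapsto\mathsf{KL}(\kappa_\vartheta\|\kappa_{\vartheta'})=\log\frac{Z(\vartheta')}{Z(\vartheta)}-2mE_{\kappa_\vartheta}[\ell(\vartheta',S)-\ell(\vartheta,S)]$$
vanishes with its gradient at $\vartheta$, and its Hessian is $O(n)$. This proves (c).

*The mean of $\kappa_\vartheta$.* Let $W:=\sqrt m(S-S_\lambda)$ and $H:=\nabla^2\Lambda(S_\lambda)$. Then $mB=\langle W,HW\rangle/2+O(|W|^3/\sqrt m)$ everywhere. Both $mB$ and $\langle W,HW\rangle$ are non-negative, so
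$$E_{\mu^\lambda}[We^{-mB}]=E_{\mu^\lambda}[We^{-\langle W,HW\rangle/2}]+O(m^{-1/2}).$$
The function on the right is odd in $W$, and its third derivatives grow at most linearly. Replace the summands of $W$, one at a time, by centred Gaussians with the same covariances. By the fourth moment bound in Lemma 2, this Lindeberg replacement changes the expectation by $O(m^{-1/2})$. The Gaussian expectation is zero. Hence $E_{\kappa_\vartheta}S=S_\lambda+O(1/n)$. As $\ell$ is affine in $S$,
$$\nabla U=-4z+O(1/n),\qquad z:=\nabla_\theta\ell(\vartheta,S_\lambda).$$

*The gradient of $U$.* Let $G:=-\nabla_\theta^2\ell(\vartheta,\bar S)\succeq cI$ and $G_{\rm mis}:=D\phi^\top\nabla^2A(\phi)D\phi\succeq0$, so that $\nabla^2K_n=G-G_{\rm mis}$. Up to errors of order $|g|^2$, the first-order condition for $\hat\theta$ and (20) give
$$\hat\theta(S_\lambda)-\vartheta=G^{-1}z,\qquad\lambda-\phi=-D\phi\,G^{-1}z,\qquad z+g=D\phi^\top(S_\lambda-\bar S)=-G_{\rm mis}G^{-1}z.$$
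Thus $z=-G(G+G_{\rm mis})^{-1}g+O(|g|^2)$. Since $2G=(G+G_{\rm mis})+\nabla^2K_n$,
$$\langle v,\nabla U\rangle=2\langle v,g\rangle+2\big\langle(\nabla^2K_n)v,(G+G_{\rm mis})^{-1}g\big\rangle+O\{|v|(|g|^2+1/n)\}.$$
By (5), the first term is at most $-s^2+C\xi^2$. In the second term, replacing $(\nabla^2K_n)v$ by $-g$ gives a non-positive quantity. By (4) and (5), the error in doing so is at most $C\{o_\rho(1)s+\xi\}(s+\xi)$. The last term is $O\{s^\beta(s^2+\xi^2)\}$. For small $\rho$, Young's inequality gives (b). ∎

## C Proof of Lemma 7

Let $\theta=\hat\theta(S)$ and $\delta=\delta(S)$. Then $P(S,dS')\propto e^{m\ell(\theta,S')}\mu^0(dS')$. In $\tilde P$ the factors $Z(\vartheta)$ cancel, leaving
$$\tilde P(S,dS')\propto\Big\{\int_\Omega a(\vartheta,S)a(\vartheta,S')d\vartheta\Big\}\mu^0(dS').$$
Since $\ell$ is affine in its second argument, $d\tilde P/dP$ is proportional to
$$f(S'):=e^{-m\{\Lambda(S')+\ell(\theta,S')\}}\int_\Omega e^{4m\ell(\vartheta,(S+S')/2)}d\vartheta.$$
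Using $\ell(\theta,S')=\Lambda(S)+\langle\nabla\Lambda(S),S'-S\rangle$, we can write $f(S')\propto J((S+S')/2)\,e^{m\Psi(S'-S)}$, where
$$J(S''):=m^{d/2}\int_\Omega e^{4m\{\ell(\vartheta,S'')-\Lambda(S'')\}}d\vartheta,$$
$$\Psi(\Delta):=4\Lambda(S+\Delta/2)-\Lambda(S+\Delta)-3\Lambda(S)-\langle\nabla\Lambda(S),\Delta\rangle.$$
The value, gradient and Hessian of $\Psi$ all vanish at $0$. Hence $|\nabla\Psi(\Delta)|\le C|\Delta|^2$ near $0$, and neither the constant nor the neighbourhood depends on $\rho$.

By (2), $J\le C$ near $0$. If also $|\hat\theta(S'')|\le4\rho_1$, Laplace's method shows that $J$ is a smooth positive function times $1+O(m^{-1/2})$.

Put $V:=S'-\bar S(\theta)$ and $R:=f(S')/f(\bar S(\theta))$. We choose a small $t_0$ independently of $\rho$, and then $t_1<t_0$ depending on $\rho_1$. With $C_0$ independent of $\rho$, we have three bounds.

- If $|V|\le t_1$, then $|\log R|\le C_0m|V|(\delta^2+|V|^2)+C|V|+Cm^{-1/2}$.
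- If $|V|\le t_0$, then $R\le C\exp\{C_0m|V|(\delta^2+|V|^2)\}$.
- For all $V$, $R\le C\exp\{C_0m\rho(1+|V|)\}$.

The last bound follows from the definition of $f$. Indeed, $\Lambda\ge0$, $\Lambda(\bar S(\theta))=O(\rho)$, and $|\ell(\vartheta,S'')|=O\{\rho(1+|S''|)\}$ on $\Omega$.

Under $P$, the vector $V$ satisfies (3). Take $t_0$ and then $\rho$ small compared with the exponent in (3). The last two bounds then show that $\{|V|>t_1\}$ contributes $O(e^{-cn})$ to $E_P(R-1)^2$.

On the complement, put $w=\sqrt m|V|$. Since $\delta^2\le n^{-1/2}$, the first bound gives
$$(R-1)^2\le C\{m\delta^4w^2+(1+w^6)/m\}\exp(Cw+2C_0t_0w^2).$$
Integrating against (3) yields $E_P(R-1)^2\le C(n\delta^4+1/n)$. The first bound also gives $E_PR\ge c$. The $\chi^2$ divergence equals $\mathrm{Var}_P(R)/(E_PR)^2$, and the claim follows. ∎

## D Two lemmas on reversible chains

**Proof of Lemma 8.** We may assume that $x^2\ge C'y\log(2t)$ for a large $C'$, as the bound is otherwise trivial.

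First let the chain be stationary, and put $b(S):=E[S_1-S_0|S_0=S]$. Following Lyons and Zheng (1988), for fixed $j$ set
$$M:=\sum_{i<j}\{S_{i+1}-S_i-b(S_i)\},\qquad M':=\sum_{i<j}\{S_i-S_{i+1}-b(S_{i+1})\}.$$
These are the terminal values of a forward martingale and, by reversibility, a backward martingale. Moreover,
$$M-M'=2(S_j-S_0)+b(S_j)-b(S_0).$$
Suppose that $|S_j-S_0|\ge x$ and $Q_j\le y$. Since $|b|\le\sigma$, some coordinate of $M$ or $M'$ is at least $x/(2\sqrt q)$ in absolute value. The sum of its total and predictable quadratic variations is at most $3y$.

Bercu and Touati (2008, Theorem 2.1) show that every real square-integrable martingale $L$ started at $0$ satisfies
$$\Pr(|L_j|\ge x,\ [L]_j+\langle L\rangle_j\le y)\le2e^{-x^2/(2y)}.$$
By a union bound, the event in the lemma has stationary probability
$$p\le4qt\,e^{-x^2/(24qy)}\le e^{-x^2/(48qy)}.$$
The actual law of the path has relative entropy at most $F$ with respect to the stationary law. By the entropy inequality, the event has probability at most $(F+\log2)/\log(1/p)$. ∎

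**Proof of Lemma 10.** Let $f=d\nu/d\pi$ and $B=\exp(\log^3n)$. Then $\nu(f>B)\le C/\log n$, so we may replace $f$ by $f'=f1_{\{f\le B\}}$ at that cost.

Fix a measurable set $\mathcal E$. The spectrum of $R$ lies in $[0,1]$, so $\varphi(z):=\langle R^zf',1_{\mathcal E}\rangle_{L^2(\pi)}$ is holomorphic and bounded by $B$ on $\{\operatorname{Re}z>0\}$. At positive integers it takes values in $[0,1]$.

Let $p$ be its Taylor polynomial at $t$ of degree $l=\lceil2\log^3n\rceil$. On $[t/2,3t/2]$, Cauchy's estimates give $|\varphi-p|\le2^{-l}B\le1/n$. Hence $|p|\le2$ at the integers of this interval.

As in Ehlich and Zeller (1964), we combine $\sup|p|\le2+\sup|p'|$ with Markov's polynomial inequality $\sup|p'|\le2l^2\sup|p|/t$. Since $2l^2/t\le1/2$, this gives $\sup|p'|\le8l^2/t$. Therefore
$$|\varphi(t+j)-\varphi(t)|\le2/n+8jl^2/t,$$
uniformly in $\mathcal E$. ∎
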